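# Ease-controlled Random Reshuffling converges without Lipschitz smoothness, and at the rates of the full gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a finite sum of possibly non-convex functions by the ease-controlled Random Reshuffling algorithms CMA and NMCMA of Seccia, Coppola, Liuzzi and Palagi. They are known to have one stationary limit point when the objective is coercive and the component gradients are Lipschitz continuous. We prove that, for continuously differentiable components whose sum is bounded below, either hypothesis can be dropped and the gradient tends to zero along the whole sequence. No preset sequence of vanishing stepsizes gives this guarantee. For $\nu$-Hölder gradients, the worst-case number of epochs needed to reach an $\varepsilon$-stationary point is $\Theta(\varepsilon^{-1-1/\nu})$ for CMA and $\Theta(\varepsilon^{-2/\nu})$ for NMCMA. In the Lipschitz case this improves the $O(\varepsilon^{-3})$ bound of Random Reshuffling to $O(\varepsilon^{-2})$, with no growth condition and no knowledge of problem constants. Under a Łojasiewicz inequality the iterates converge, and they do so linearly when the exponent is $1/2$ and the gradients are locally Lipschitz. All guarantees hold for every order of the components.

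## 1 Introduction

The subject of this paper is the problem

$$\min_{w\in\mathbb R^n}\ f(w)=\sum_{p=1}^P f_p(w),\tag{1}$$

where the $f_p$ are continuously differentiable and need not be convex. When $P$ is large, as in the training of neural networks, it is common to take a gradient step on one component at a time. An epoch is a pass through all the components, in a fixed order for the Incremental Gradient method (IG) and in a random order for Random Reshuffling (RR). We call $w$ *$\varepsilon$-stationary* if $\|\nabla f(w)\|\le\varepsilon$.

Most of the theory concerns preset stepsizes. Convergence of the gradient to zero is classical under Lipschitz smoothness and a growth condition on the component gradients [4]. Less regular problems are treated in [5, 6], using local Lipschitz continuity of the gradients or structural hypotheses such as definability.

As for rates, the standard bound for IG and RR is $O(\varepsilon^{-3})$ epochs [7, 8, 9]; see [10] for a recent account. It requires a variance condition, or components that are bounded below. Under a Łojasiewicz inequality with exponent $\kappa$, the iterates converge at rate $O(k^{-1})$ for $\kappa=1/2$ and $O(k^{-(1-\kappa)/(3\kappa-1)})$ for $\kappa>1/2$, with stepsizes tuned to $\kappa$ [11]. With a constant stepsize, however it is tuned, RR is sublinear even on strongly convex quadratics [12].

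Faster rates are known for modified methods. The closest to our setting is [13], where a longer step along the epoch direction gives $O(\varepsilon^{-2})$ epochs. There the components are Lipschitz smooth and bounded below, and the stepsizes are set from the Lipschitz constant and the target accuracy. Variance reduction also removes the bias of RR, but it changes the inner iteration [14].

Another approach, which goes back to [15, 16], controls the stepsize through values of $f$. Seccia, Coppola, Liuzzi and Palagi [1] combine the plain epoch with a watchdog test and a derivative-free linesearch, in a monotone algorithm (CMA) and a non-monotone one (NMCMA). Their main theorem states that, if $f$ is coercive and the $\nabla f_p$ are Lipschitz continuous, then at least one limit point is stationary. The later variants [2, 3] reduce the cost of the control and keep these hypotheses. The analysis in [1] does not cover the other limit points, gives no rate, and leaves open whether one algorithm is superior to the other. We address these three questions.

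## 2 Assumptions and summary of contributions

Let $w^0$ be the starting point, and set
$$\mathcal L=\{w: f(w)\le f(w^0)\},\qquad U=\{u:\operatorname{dist}(u,\mathcal L)\le1\}.$$
The first assumption is in force throughout. The others are invoked when needed.

**Assumption 1.** Each $f_p$ is continuously differentiable, and $\Delta=f(w^0)-\inf f<\infty$.

**Assumption 2.** The set $\mathcal L$ is compact.

**Assumption 3.** Each $\nabla f_p$ is uniformly continuous on $\mathbb R^n$.

The two hypotheses of [1] imply Assumptions 2 and 3, respectively. For the rates we use the Hölder condition

$$\|\nabla f_p(u)-\nabla f_p(v)\|\le L\|u-v\|^\nu,\qquad p=1,\dots,P,\tag{2}$$

with $\nu\in(0,1]$, either on $U$ or on $\mathbb R^n$. Under Assumption 2, locally $\nu$-Hölder gradients satisfy (2) on $U$.

We analyze CMA and NMCMA as they are implemented in [1]. They use neither $L$, $\nu$, $\kappa$ nor $\varepsilon$. Our results are the following.

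1. Under Assumption 2 **or** Assumption 3, $\nabla f(w^k)\to0$ (Proposition 5). The control is essential: for every preset sequence of vanishing stepsizes, RR can have a non-stationary limit point even when both assumptions hold (Proposition 8).
2. Under Assumption 2 and (2), CMA needs $O(\varepsilon^{-1-1/\nu})$ epochs and NMCMA needs $O(\varepsilon^{-2/\nu})$ (Proposition 6). For NMCMA compactness can be dropped if (2) is global. In particular, it needs $O(\varepsilon^{-2})$ epochs on every sum of Lipschitz smooth functions that is bounded below.
3. Both exponents are attained (Proposition 9). Hence CMA is strictly better in the worst case when $\nu<1$.
4. With locally Lipschitz gradients and a Łojasiewicz inequality, the iterates converge linearly for $\kappa=1/2$ and at rate $O(k^{-(1-\kappa)/(2\kappa-1)})$ for $\kappa>1/2$. Both rates improve on [11]. The iterates also converge for Hölder gradients when $\kappa<\nu$ (Proposition 7).

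To our knowledge, these are the first guarantees of this strength for an untuned method built on the plain RR epoch. The rates for CMA are those of the full gradient method [17, 18], and the exponent $2$ is optimal for first-order methods under Lipschitz smoothness [19]. We claim no gain in the dependence on $P$ over batch or variance-reduced methods.

Several tools are borrowed. Bounding the gradient when the stepsize is cut, and counting the remaining iterations by sufficient decrease, comes from direct search [20, 21]. The length estimate for CMA adapts [22, 18]. Proposition 9 builds a function around a prescribed run, as in [23], and Proposition 8 uses Whitney's example [24].

Section 3 describes the algorithms and their basic properties. Section 4 contains the convergence analysis, Section 5 the examples, and Section 6 the conclusions.

## 3 A unified framework for the controlled algorithms and basic properties

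Fix $\zeta_0,\tau>0$ and $\theta,\gamma,\delta\in(0,1)$. For CMA set $m=1$ and $M=0$. For NMCMA set $m=2$ and let $M\ge0$ be the memory. The reference value is
$$R^k=\max_{0\le i\le\min\{k,M\}}f(w^{k-i}).$$

**Algorithm 1 (linesearch at iteration $k$).**

1. Set $\alpha=\zeta_k$. If $f(w^k+\alpha d^k)>R^k-\gamma\alpha^m\|d^k\|^2$, return $0$.
2. While $f(w^k+(\alpha/\delta)d^k)\le\min\{R^k-\gamma(\alpha/\delta)^m\|d^k\|^2,\ f(w^k+\alpha d^k)\}$, replace $\alpha$ by $\alpha/\delta$.
3. Return $\alpha$.

**Algorithm 2 (iteration $k$ of CMA and NMCMA [1]).**

1. *Inner cycle.* Take any permutation $h_1,\dots,h_P$. Set $\widetilde w_0^k=w^k$ and $\widetilde w_i^k=\widetilde w_{i-1}^k-\zeta_k\nabla f_{h_i}(\widetilde w_{i-1}^k)$. Let
$$d^k=-\sum_{i=1}^P\nabla f_{h_i}(\widetilde w_{i-1}^k),\qquad \widetilde w^k=\widetilde w^k_P=w^k+\zeta_kd^k.$$
2. *Watchdog.* CMA tests $f(\widetilde w^k)\le R^k-\gamma\zeta_k$, and NMCMA tests $f(\widetilde w^k)\le R^k-\gamma\zeta_k\max\{1,\|d^k\|\}$. If the test is passed, set $\alpha_k=\zeta_{k+1}=\zeta_k$ and go to Step 6.
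3. If $\|d^k\|\le\tau\zeta_k$, set $\widetilde\alpha_k=0$. Otherwise let $\widetilde\alpha_k$ be the output of Algorithm 1.
4. If $\widetilde\alpha_k^m\|d^k\|^2\le\tau\zeta_k$, set $\zeta_{k+1}=\theta\zeta_k$. Otherwise set $\zeta_{k+1}=\zeta_k$.
5. Set $\alpha_k=\widetilde\alpha_k$, except that CMA sets $\alpha_k=\zeta_k$ when $\widetilde\alpha_k=0$ and $f(\widetilde w^k)\le f(w^0)$.
6. Set $w^{k+1}=w^k+\alpha_kd^k$.

In [1], CMA may optionally replace $w^{k+1}$ by any point with no larger value. We return to this option in Remark 1.

We call iteration $k$ *reducing* if $\zeta_{k+1}<\zeta_k$, and a *linesearch step* if Step 3 is reached and gives $\widetilde\alpha_k>0$. We write
$$s^k=w^{k+1}-w^k,\qquad e^k=d^k+\nabla f(w^k),\qquad D_k=f(w^k)-f(w^{k+1}).$$
*Stage $j$* consists of the iterations $k_j\le k<k_{j+1}$ that use the stepsize $z_j=\theta^j\zeta_0$. Only its last iteration is reducing. It has $N_j=k_{j+1}-k_j$ iterations and length $\ell_j=\sum_{k_j\le k<k_{j+1}}\|s^k\|$.

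The letters $C$ and $c$ denote positive constants that may change from line to line and do not depend on $k$ or $j$.

**Lemma 1.** *The iterates lie in $\mathcal L$, and iteration $k$ uses $O(1+|\log\zeta_k|)$ values of $f$. Let $\bar\gamma=\gamma\min\{1,\tau\}$. If iterations $k,\dots,k+M$ are not reducing, then*
$$R^{k+M+1}\le R^k-\bar\gamma\zeta_k.\tag{3}$$
*Every stage is finite, and for all $k$*
$$(k+1)\zeta_k\le C_0:=\frac{(M+1)(\zeta_0+\Delta/\bar\gamma)}{1-\theta}.\tag{4}$$
*In particular, $\zeta_k\to0$ and $N_jz_j\le C_0$.*

*Proof.* Suppose $R^k\le f(w^0)$. The linesearch is called only if $\|d^k\|>\tau\zeta_k$, so every $\alpha$ it accepts satisfies $\gamma\alpha^m\tau^2\zeta_k^2\le\Delta$. This bounds the number of trials. In all cases $f(w^{k+1})\le\max\{R^k,f(w^0)\}$, and the first claims follow by induction.

A non-reducing iteration $i$ gives $f(w^{i+1})\le R^i-\bar\gamma\zeta_i$, and hence $R^{i+1}\le R^i$. Taking the maximum over $i=k,\dots,k+M$ proves (3). Therefore
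$$N_j\le(M+1)\Big(1+\frac{\Delta}{\bar\gamma z_j}\Big)\le\frac{(1-\theta)C_0}{z_j}.$$
Summing over the stages up to the one containing $k$ gives (4). ∎

The next lemma shows that an accurate direction produces a long step, however small $\zeta_k$ is.

**Lemma 2.** *Suppose that $0<\zeta_k\|d^k\|\le\rho\le\|d^k\|$ and that*
$$\|\nabla f(u)+d^k\|\le(1-\gamma)\|d^k\|\quad\text{whenever }\|u-w^k\|\le\rho.$$
*Then $f(\widetilde w^k)\le f(w^k)-\gamma\zeta_k\|d^k\|^2$. If the linesearch is called, then*
$$\widetilde\alpha_k\|d^k\|>\delta\rho,\qquad f(w^k+\widetilde\alpha_kd^k)\le f(w^k)-\gamma\delta\rho\|d^k\|.$$

*Proof.* Let $T=\rho/\|d^k\|\in[\zeta_k,1]$. On $[0,T]$ the derivative of $t\mapsto f(w^k+td^k)$ is at most $-\gamma\|d^k\|^2$. This gives the first claim. Since $R^k\ge f(w^k)$ and $t^m\le t$, it also shows that every trial value $t\le T$ is accepted. The largest of these exceeds $\delta T$, and later accepted values do not increase $f$. ∎

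Both algorithms may increase $f$, but only slightly when the directions are bounded.

**Lemma 3.** *Suppose that $\|\nabla f\|\le B$ on $U$ and that $\|d^k\|\le B$ for large $k$. Then $f(w^k)$ converges to a limit $f^*$, and for large $k$*
$$f(w^{k+1})\le f(w^k)+B^2\zeta_k,\qquad f(w^k)\ge f^*-C\zeta_k.\tag{5}$$
*For NMCMA and large $j$ we also have*
$$\ell_j^2\le CN_j\big(|f(w^{k_j})-f(w^{k_{j+1}})|+N_jz_j\big).\tag{6}$$

*Proof.* Once $B\zeta_k\le1$, we have $f(\widetilde w^k)\le f(w^k)+B^2\zeta_k$. Every branch of Algorithm 2 gives $f(w^{k+1})\le\max\{f(w^k),f(\widetilde w^k)\}$. This proves the first inequality in (5).

In CMA, $f$ can increase only at reducing iterations. Thus $f(w^k)+B^2\zeta_k/(1-\theta)$ is eventually non-increasing, and we let $f^*$ be its limit. In NMCMA, $R^k$ decreases to a limit $f^*$, and
$$R^{k+M}-MB^2\zeta_k\le f(w^k)\le R^k.$$
In both cases $f(w^k)\to f^*$ and the second inequality in (5) holds.

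For NMCMA we claim that $\gamma\|s^k\|^2\le D_k+C\zeta_k$ for large $k$. If the watchdog test is passed, this follows from $\|s^k\|\le B\zeta_k$ and (5). If it fails, then
$$R^k<f(\widetilde w^k)+\gamma\zeta_k\max\{1,B\}\le f(w^k)+C\zeta_k,$$
while $\gamma\|s^k\|^2\le R^k-f(w^{k+1})$. This proves the claim. Summing it over the stage and applying the Cauchy–Schwarz inequality gives (6). ∎

We now show that the error $e^k$ vanishes. Under Assumption 3 the iterates and the component gradients may be unbounded, so we must show that $\zeta_k$ decreases faster than they grow.

**Proposition 4.** *Let Assumption 2 or Assumption 3 hold. Then $\nabla f$ is bounded and uniformly continuous on $U$, the sequence $\{d^k\}$ is bounded, and $e^k\to0$.*

*Proof.* Let $r_k=\max_i\|\widetilde w_i^k-w^k\|$.

*Under Assumption 2*, the set $U$ is compact. Let $G=\sum_p\max_U\|\nabla f_p\|$, and let $\omega$ be a common non-decreasing modulus of continuity of the $\nabla f_p$ on $U$. If $G\zeta_k\le1$, induction on $i$ shows that the inner iterates remain in $U$, and
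$$r_k\le G\zeta_k,\qquad\|d^k\|\le G,\qquad\|e^k\|\le P\omega(G\zeta_k).\tag{7}$$
The claims follow.

*Under Assumption 3*, let $\omega$ be the least common non-decreasing modulus on $\mathbb R^n$. Subdividing segments shows that $\omega(t)\le C(1+t)$. Choose $t>0$ with $P\omega(t)\le1$. A step of length $t$ along $-\nabla f(w)$ lowers $f$ by at least $t(\|\nabla f(w)\|-1)$. Hence $\|\nabla f\|\le1+\Delta/t$ on $\mathcal L$, and $\nabla f$ is bounded on $U$.

Set $a_k=\zeta_k(1+\|w^k-w^0\|)$. The component gradients grow at most linearly, so $r_k\le C(a_k+\zeta_kr_k)$. For large $k$ this gives
$$r_k\le Ca_k,\qquad\|e^k\|\le P\omega(r_k),\qquad\|d^k\|\le C(1+a_k).\tag{8}$$
It remains to prove that $a_k\to0$.

Consider NMCMA. Its acceptance tests give $\|s^k\|\le\max\{\Delta/\gamma,\sqrt{\Delta/\gamma}\}$, so $\{a_k\}$ is bounded by (4). By (8), Lemma 3 applies. Then (6) and $N_jz_j\le C_0$ give $\ell_j\le Cz_j^{-1/2}$. Summing over the stages,
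$$\|w^k-w^0\|\le C\zeta_k^{-1/2},\tag{9}$$
so $a_k\to0$.

Consider CMA and a late stage $j$. Put $b_k=z_j(1+\|w^k-w^0\|)$ for $k_j\le k\le k_{j+1}$. Thus $a_k=b_k$ within the stage, and $a_{k_{j+1}}=\theta b_{k_{j+1}}$. There are two kinds of iteration.

- A linesearch step has $D_k\ge\gamma\|s^k\|\|d^k\|\ge\gamma\tau z_j\|s^k\|$, so $b_{k+1}\le b_k+D_k/(\gamma\tau)$.
- Any other iteration has $\|s^k\|\le z_j\|d^k\|$, so $1+b_{k+1}\le(1+Cz_j^2)(1+b_k)$ by (8).

Let $\Lambda_j$ be the sum of $D_k$ over the linesearch steps of the stage. Only the last iteration can increase $f$, so
$$0\le\Lambda_j\le f(w^{k_j})-\min\{f(w^{k_{j+1}-1}),f(w^{k_{j+1}})\}\le\Delta.\tag{10}$$
Using $N_jz_j\le C_0$, we obtain
$$1+b_k\le \exp(Cz_j)\Big(1+a_{k_j}+\frac{\Lambda_j}{\gamma\tau}\Big),\qquad k_j\le k\le k_{j+1}.\tag{11}$$
Since $\theta\exp(Cz_j)\to\theta<1$, inequality (11) at $k=k_{j+1}$ shows that $\{a_{k_j}\}$ is bounded. By (11) again, so is $\{a_k\}$.

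Lemma 3 now applies, so $f(w^k)$ converges and $\Lambda_j\to0$ by (10). Returning to (11), we get $\limsup_ja_{k_j}\le\theta\limsup_ja_{k_j}$. Hence $a_{k_j}\to0$, and (11) gives $a_k\to0$. ∎

## 4 Convergence analysis of the Controlled mini-batch Algorithms

### 4.1 Global convergence

We can now prove the main convergence result.

**Proposition 5.** *Let Assumption 2 or Assumption 3 hold. For both CMA and NMCMA, and for every choice of the permutations, $\{f(w^k)\}$ converges and*
$$\lim_{k\to\infty}\nabla f(w^k)=0.$$
*In particular, every limit point is stationary.*

*Proof.* The values converge by Proposition 4 and Lemma 3. Suppose that $\|\nabla f(w^k)\|\ge2\varepsilon>0$ for infinitely many $k$. Choose $0<\rho\le\min\{1,\varepsilon\}$ such that $\nabla f$ varies by at most $(1-\gamma)\varepsilon/2$ between points of $U$ at distance at most $\rho$. Take one of these indices $k$ so large that, for all $i,i'\ge k$,
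$$\|e^i\|\le\tfrac{1-\gamma}2\varepsilon,\qquad\zeta_i\|d^i\|\le\rho,\qquad\tau\zeta_i<\varepsilon,\qquad|f(w^i)-f(w^{i'})|<\gamma\delta\rho\varepsilon.\tag{12}$$

Let $i\ge k$ satisfy $\|w^i-w^k\|\le\rho$. Then $\|d^i\|\ge\varepsilon$, and Lemma 2 applies at iteration $i$. If the watchdog test failed, the linesearch would be called and would lower $f$ by at least $\gamma\delta\rho\varepsilon$, contrary to (12). So the test is passed, the iteration is not reducing, and Lemma 2 gives
$$D_i\ge\gamma\zeta_i\|d^i\|^2\ge\gamma\varepsilon\|s^i\|.$$

There are infinitely many reducing iterations, so the sequence must leave the ball of radius $\rho$ around $w^k$. At the first exit, $f$ has fallen by at least $\gamma\varepsilon\rho$ from $f(w^k)$. This contradicts (12). ∎

### 4.2 Worst-case complexity

Define
$$\beta=\frac{\nu}{1+\nu}\ \text{ for CMA},\qquad\beta=\frac\nu2\ \text{ for NMCMA}.$$

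**Proposition 6.** *Suppose that one of the following holds:*

*(i) Assumption 2 holds, and (2) holds on $U$;*

*(ii) the algorithm is NMCMA, and (2) holds on $\mathbb R^n$.*

*Then every reducing iteration satisfies*
$$\|\nabla f(w^k)\|\le C\zeta_k^\beta.\tag{13}$$
*For every $\varepsilon\in(0,1]$, a reducing iteration with $\|\nabla f(w^k)\|\le\varepsilon$ occurs within $C\varepsilon^{-1/\beta}$ epochs. Each of these epochs uses $O(1+\log(1/\varepsilon))$ values of $f$.*

*The constants depend only on the parameters of the algorithm, on $P,L,\nu,\Delta$, and on $G=\sum_p\max_U\|\nabla f_p\|$ in case (i) or $\sum_p\|\nabla f_p(w^0)\|$ in case (ii).*

*Proof.* The estimates (7)–(9) hold once $\zeta_k$ is below a threshold. This threshold, their constants, and the bound for $\nabla f$ on $U$ depend only on the listed data. For stepsizes above the threshold, (13) follows from the bound for $\nabla f$. So we may assume that $\zeta_k$ is below it, and that $g:=\|d^k\|\le B$ with $B\ge1$.

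We first show that
$$\|e^k\|\le C\zeta_k^\beta.\tag{14}$$
In case (i) this follows from (7). In case (ii), $r_k$ is bounded by (8) and (9). By (2) and (9), the component gradients in the inner cycle are then at most $C\zeta_k^{-\nu/2}$. Hence $r_k\le C\zeta_k^{1-\nu/2}$ and $\|e^k\|\le C\zeta_k^{\nu(1-\nu/2)}$. Since $\nu(1-\nu/2)\ge\nu/(1+\nu)\ge\beta$, we get (14).

Let $k$ be reducing. By (14), it suffices to prove that $g\le C\zeta_k^\beta$. This is clear if $g\le\tau\zeta_k$ or $\|e^k\|>(1-\gamma)g/2$. Otherwise the linesearch is called, and we set
$$\rho=c_1g^{1/\nu},\qquad c_1=\Big(\min\Big\{\frac{1-\gamma}{2PL},\frac1B\Big\}\Big)^{1/\nu}.$$
Then $\rho\le\min\{1,g\}$ and $PL\rho^\nu\le(1-\gamma)g/2$. If $\rho<\zeta_kg$, we have $g\le(B\zeta_k/c_1)^\nu\le C\zeta_k^\beta$. If $\rho\ge\zeta_kg$, Lemma 2 applies, and the test in Step 4 gives
$$\tau\zeta_k\ge\widetilde\alpha_k^mg^2>(\delta\rho)^mg^{2-m}=(\delta c_1)^mg^{1/\beta}.$$
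This proves (13).

The first stage with $Cz_j^\beta\le\varepsilon$ has $z_j\ge\min\{\zeta_0,\theta(\varepsilon/C)^{1/\beta}\}$. By (4), it ends within $C_0/z_j$ epochs. Lemma 1 bounds the number of function values. ∎

**Remark 1.** Suppose that CMA takes as $w^{k+1}$ any point with $f(w^{k+1})\le f(w^k+\alpha_kd^k)$. Lemmas 1 and 2, estimate (7) and Proposition 6(i) hold with the same proofs. Moreover, under Assumption 2 alone, $\nabla f(w^k)\to0$ along the reducing iterations. Indeed, let $k$ be large and reducing with $\|\nabla f(w^k)\|\ge2\varepsilon$, and take $\rho$ as in Proposition 5. Lemma 2 gives $\widetilde\alpha_k\|d^k\|^2>\delta\rho\varepsilon>\tau\zeta_k$, a contradiction. So the theorem of [1] needs no Lipschitz hypothesis for this version either.

**Remark 2.** CMA also keeps its rate without compactness if (2) holds on $\mathbb R^n$ and the test in Step 3 is changed to $\|d^k\|\le\tau\sqrt{\zeta_k}$. Section 3 remains valid with different constants, because $\sqrt{\zeta_k}\ge\zeta_k/\sqrt{\zeta_0}$. A linesearch step now has $\|s^k\|\le D_k/(\gamma\tau\sqrt{\zeta_k})$. Hence $\ell_j\le BC_0+\Delta/(\gamma\tau\sqrt{z_j})$ for large $j$, which gives (9). Since $\beta\le1/2$, the proof of case (ii) then yields $O(\varepsilon^{-1-1/\nu})$ epochs.

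### 4.3 Convergence of the iterates

**Assumption 4.** There is $\kappa\in[\beta,1)$ such that every stationary point $\bar w\in\mathcal L$ has a neighborhood on which $|f(w)-f(\bar w)|^\kappa\le C\|\nabla f(w)\|$.

The restriction $\kappa\ge\beta$ loses nothing, since the exponent can always be increased. If $f$ is real analytic and $\mathcal L$ is compact, Łojasiewicz's gradient inequality shows that the assumption holds for some $\kappa$; see [22]. This covers the regularized sigmoidal networks tested in [1].

**Proposition 7.** *Let Assumptions 2 and 4 hold, and let (2) hold on $U$. The following statements hold for both algorithms.*

*(a) If $\kappa=\beta$, then $f(w^k)\to f^*$ R-linearly. If $\kappa>\beta$, then $|f(w^k)-f^*|=O(k^{-\beta/(\kappa-\beta)})$.*

*(b) If $\kappa<\nu$, then $\sum_k\|s^k\|<\infty$ and $\{w^k\}$ converges to a stationary point $w^*$. The convergence is R-linear if $\kappa=\beta$.*

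*(c) If $\nu=1$ and $\kappa>1/2$, then $\|w^k-w^*\|=O(k^{-(1-\kappa)/(2\kappa-1)})$.*

*Proof.* By Proposition 5, the limit points form a compact set of stationary points on which $f=f^*$. Covering it by finitely many neighborhoods, we get for large $k$
$$|f(w^k)-f^*|^\kappa\le C\|\nabla f(w^k)\|.\tag{15}$$
Set $q=\beta/\kappa\in(0,1]$ and let $j$ be large.

*Function values.* Iteration $k_j-1$ is reducing. By (13), (15) and (5), the values $f(w^k)$ with $k_j\le k\le k_j+M$ are at most $f^*+Cz_j^q$. The reference value does not increase within a stage, so this upper bound holds throughout stage $j$. With the lower bound in (5), we obtain
$$|f(w^k)-f^*|\le C\zeta_k^q\quad\text{for large }k.\tag{16}$$
Applying (3) repeatedly from iteration $k_j+M$ gives
$$N_j\le M+(M+1)(1+Cz_j^{q-1})\le Cz_j^{q-1}.\tag{17}$$
If $q=1$, the $N_j$ are bounded and $\zeta_k$ decays geometrically. If $q<1$, summing (17) gives $k\le C\zeta_k^{q-1}$, that is,
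$$\zeta_k\le Ck^{-1/(1-q)}.\tag{18}$$
Together with (16), this proves (a).

*Length of a stage of NMCMA.* By (6), (16) and (17),
$$\ell_j\le Cz_j^{q-1/2}.\tag{19}$$
Here $q=\nu/(2\kappa)$, so the exponent is positive when $\kappa<\nu$.

*Length of a stage of CMA.* By (2) and (7), we have $\|\nabla f(u)+d^k\|\le C\zeta_k^\nu$ on the segment from $w^k$ to $\widetilde w^k$. Hence
$$f(\widetilde w^k)-f(w^k)\le\zeta_k\|d^k\|\big(C\zeta_k^\nu-\|d^k\|\big)\le C\zeta_k^{1+2\nu}.$$
Since $f$ can increase only at reducing iterations, for a large constant $C_1$ the sequence
$$E_k=f(w^k)-f^*+C_1\zeta_k^{1+2\nu}$$
is eventually non-increasing, with limit $0$. It satisfies $E_k-E_{k+1}\ge D_k$ and $E_k\le C\zeta_k^q$. Since $(1+2\nu)\kappa\ge\nu$, (15) and (7) give
$$E_k^\kappa\le C(\|d^k\|+\zeta_k^\nu).\tag{20}$$
A linesearch step satisfies $\gamma\|s^k\|\|d^k\|\le E_k-E_{k+1}$. We divide stage $j$ into three groups.

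- *Linesearch steps with $\|d^k\|\ge z_j^\nu$.* By (20) and the concavity of $t^{1-\kappa}$,
$$\|s^k\|\le C\,\frac{E_k-E_{k+1}}{E_k^\kappa}\le C\big(E_k^{1-\kappa}-E_{k+1}^{1-\kappa}\big).$$
Their total length is at most $Cz_j^{q(1-\kappa)}$.
- *Linesearch steps with $\|d^k\|<z_j^\nu$.* Here $E_k\le Cz_j^{\nu/\kappa}$ by (20), and $\|s^k\|\le(E_k-E_{k+1})/(\gamma\tau z_j)$. Telescoping from the first such step bounds their total length by $Cz_j^{\nu/\kappa-1}$.
- *All other iterations.* Their total length is at most $GN_jz_j\le Cz_j^q$.

Therefore
$$\ell_j\le C\big(z_j^{q(1-\kappa)}+z_j^{\nu/\kappa-1}\big).\tag{21}$$

*Conclusion.* If $\kappa<\nu$, then (19) and (21) give $\ell_j\le Cz_j^\sigma$ for some $\sigma>0$. So the total length is finite, and $\|w^k-w^*\|\le C\zeta_k^\sigma$. This proves (b). If $\nu=1$, then $q=1/(2\kappa)$ and we can take $\sigma=q-1/2$ for both algorithms. Now (18) gives (c). ∎

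## 5 Sharpness of the results

In the examples, $\chi$ is a smooth function with values in $[0,1]$ that equals $1$ on the ball of radius $1/2$ around the origin and vanishes outside the unit ball. Propositions 8 and 9 use one component. They extend to every $P$ and every order by adding zero components.

We first show that Proposition 5 has no analogue for uncontrolled RR.

**Proposition 8.** *For every positive sequence $\zeta_k\to0$, there are a coercive $f\in C^1(\mathbb R^3)$ with bounded, uniformly continuous gradient and a point $w^0$ such that the sequence $w^{k+1}=w^k-\zeta_k\nabla f(w^k)$ is bounded and has a non-stationary limit point.*

*Proof.* It suffices to find a $C^1$ function with such a sequence, since we can then modify it away from the iterates so that it equals $\|w\|$ outside a large ball. If $\sum\zeta_k<\infty$, a nonzero linear function will do. Assume that $\sum\zeta_k=\infty$, and choose positive $\eta_k\to0$ with $\sum\zeta_k\eta_k=\infty$.

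Whitney [24] constructed $W\in C^1(\mathbb R^2)$ and an arc $\Gamma$ from a point $a$ to a point $b$ such that $\nabla W=0$ on $\Gamma$, $W(a)=0$ and $W(b)=1$. Let $F(u,t)=W(u)\cos^2(\pi t/2)$. Then $\nabla F$ vanishes on the path
$$Z=(\Gamma\times\{1\})\cup(\{a\}\times[0,1])\cup(\Gamma\times\{0\}),$$
which joins $(b,1)$ to $(b,0)$. On $I=\{b\}\times[0,1]$ we have $-\nabla F=(0,0,\frac\pi2\sin\pi t)$.

We define points $x^k$ that make infinitely many laps. In lap $i$ they first move along $I$ from $(b,0)$ to $(b,1)$, by the rule
$$t_{k+1}=\min\{1,\ t_k+\zeta_k(\tfrac\pi2\sin\pi t_k+\eta_k)\}.$$
They then return along a polygonal path lying within distance $1/i$ of $Z$. On this path each step advances by arc length $\zeta_k\eta_k$, or less at the last step. Each lap takes finitely many steps.

The residuals
$$v^k=(x^k-x^{k+1})/\zeta_k-\nabla F(x^k)$$
tend to zero. Indeed, $\|v^k\|=\eta_k$ at the untruncated steps on $I$, and at all other steps both terms tend to zero. The limit points lie in $Z\cup I$ and include $\bar w=(b,1/2)$.

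The compact set $Z\cup I$ has empty interior. Moving each $x^k$ by $o(\min\{\zeta_{k-1},\zeta_k\})$, we obtain distinct points $w^k\notin Z\cup I$ with the same limit points. Their residuals, again written $v^k$, still tend to zero. No $w^k$ is a limit point. Hence there are pairwise disjoint closed balls centered at the $w^k$, with radii $\rho_k\le1$, that miss $Z\cup I$. Define
$$f(w)=F(w)+\sum_k\chi\Big(\frac{w-w^k}{\rho_k}\Big)\langle v^k,w-w^k\rangle.$$
The terms have disjoint supports and $C^1$ norms at most $C\|v^k\|$, so the series converges in $C^1$. We get $\nabla f(w^k)=(w^k-w^{k+1})/\zeta_k$ and $\nabla f(\bar w)=\nabla F(\bar w)\ne0$. ∎

**Remark 3.** Continuity of the component gradients cannot be dropped from Proposition 5. On $\mathbb R$, let $f(w)=w^2/2$ and $w^0=1$. For small $c>0$ put
$$\varphi(w)=\sum_j(w-1+z_j)\,\chi\Big(\frac{w-1+z_j}{cz_j^2}\Big).$$
This function is differentiable everywhere, with $\varphi'(1)=0$ and $\varphi'(1-z_j)=1$. Take $f_1=f+\varphi$ and $f_2=-\varphi$, in this order. Every inner cycle returns $d^k=0$, so both algorithms remain at the non-stationary point $w^0$.

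The exponents in Proposition 6 are exact, as the next result shows. Its proof is in the Appendix.

**Proposition 9.** *Fix $\nu\in(0,1]$, one of the two algorithms, and its parameters, with $\zeta_0\le1$. For all small $\varepsilon$ there is a problem on $\mathbb R^2$ satisfying hypothesis (i) of Proposition 6 such that $\|\nabla f(w^k)\|>\varepsilon$ for all $k\le c\varepsilon^{-1/\beta}$. The constant $c>0$ and the bounds on $L,G,\Delta$ do not depend on $\varepsilon$.*

## 6 Conclusions

The control introduced in [1] drives the gradient to zero under either coercivity or uniform continuity of the component gradients, which preset vanishing stepsizes cannot ensure. Without tuning, it also gives the plain RR epoch the rates of the full gradient method.

These rates come from the linesearch. Since $d^k\to0$, we have $f(w^k)-f(\widetilde w^k)=o(\zeta_k)$, so the watchdog test of CMA eventually fails at every epoch. The price of high accuracy is therefore up to a logarithmic number of function values per epoch. We have not determined the complexity of unmodified CMA without compactness, nor whether the condition $\kappa<\nu$ in Proposition 7 is necessary.

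## 7 Appendix

**Proof of Proposition 9.** We force the stepsize down to order $\varepsilon^{1/\beta}$ along a staircase on which $\|d^k\|=2\varepsilon$. The algorithm then lands on a steep slope, where the watchdog accepts every short step. In this proof, constants do not depend on $\varepsilon$.

*The prescribed run.* Let $S(w)=w_1+w_2$ and $\rho=\delta\varepsilon^{1/\nu}$. Let $u_j=(1,0)$ for even $j$ and $u_j=(0,1)$ for odd $j$. Let $J$ be the first index with $\tau z_J<2\varepsilon^{1/\beta}$.

Among the trial lengths $2\varepsilon z_j\delta^{-i}$, $i\ge0$, let $t_j$ be the smallest one that is at least $\rho$ if $j<J$, and at least $1$ if $j=J$. Then $1\le t_J<1/\delta$, and for $j<J$
$$\max\{2\varepsilon z_j,\rho\}\le t_j\le\max\{2\varepsilon z_j,\rho/\delta\}\le2\varepsilon,\qquad t_{j+1}\ge\theta\delta t_j.\tag{22}$$

Stage $j\le J$ starts at $x_j$, with $x_0=0$, and uses the direction $2\varepsilon u_j$. It first takes the steps that the watchdog accepts when $f=-2\varepsilon S$. It then takes a linesearch step of length $t_j$ to a point $x_{j+1}$. For $j<J$ this step is reducing: (22) and the choice of $J$ give $2\varepsilon t_j\le\tau z_j$ for CMA and $t_j^2\le\tau z_j$ for NMCMA.

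There are at most $M$ initial steps, because after $M$ of them
$$R^k-f(\widetilde w^k)=4(M+1)\varepsilon^2z_j<\gamma z_j.$$
If there is at least one, then the watchdog test and (22) give $\gamma z_j\le C\varepsilon\max\{\varepsilon z_j,\rho\}$, so $z_j\le C\varepsilon\rho$. The initial steps therefore cover a distance of at most $C\varepsilon^2\rho$.

*The function.* Let $y_j=x_{j+1}+(\delta^{-1}-1)t_ju_j$ be the first trial point beyond $x_{j+1}$, and let $H_j=2\varepsilon t_j/\delta+(t_j/\delta)^2$. For a small constant $\eta>0$, set
$$\begin{aligned}f(w)={}&-2\varepsilon S(w)-\big(S(w)-S(x_J)-\rho\big)_+^2\\&+\sum_{j=0}^J\Big[2\varepsilon\,\chi\Big(\frac{w-x_j}{\eta\rho}\Big)\langle u_{j+1},w-x_j\rangle+H_j\,\chi\Big(\frac{w-y_j}{\eta t_j}\Big)\Big].\end{aligned}$$

The staircase from $x_0$ to $x_{J+1}$ is monotone in both coordinates. By (22), the distance from $y_j$ to it is at least $\min\{\delta^{-1}-1,\theta\delta\}\,t_j$. For $i<j<J$ we have $\|y_i-y_j\|\ge t_{i+1}\ge c(t_i+t_j)$, and $\|y_i-y_J\|\ge1/2$ for $i<J$.

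For small $\eta$, all the bumps therefore have disjoint supports, and those at the $y_j$ miss the staircase. The bump at $x_j$ vanishes on the outgoing segment, and its support contains no trial point of the incoming segment other than $x_j$.

*Verification of the run.* Within distance $\eta\rho/2$ of $x_j$, for $j\le J$, we have $\nabla f=-2\varepsilon u_j$. For $j<J$, a trial of length $t\le t_j$ lowers $f$ by $2\varepsilon t\ge t^2$. For $j=J$, it lowers $f$ by at least $2\varepsilon t+(t-\rho)_+^2\ge t^2$. The trial values decrease with $t$, so both linesearches accept all these trials. The choice of $H_j$ gives $f(y_j)>f(x_{j+1})$, so the linesearch stops at $x_{j+1}$. Thus the algorithm follows the prescribed run.

On a ball of fixed radius around $x_{J+1}$, the function $f$ is concave and $1\le\|\nabla f\|\le C$. There $f(\widetilde w^k)\le f(w^k)-\zeta_k\|d^k\|^2$, so both watchdog tests are passed. Each step has length at most $Cz_J$. The algorithm therefore spends at least $c/z_J\ge c\varepsilon^{-1/\beta}$ iterations in this ball, and all gradients up to then have norm at least $2\varepsilon$.

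*The constants.* Every bump except the one at $y_J$ has some radius $r\ge\eta\rho$, gradient $O(\varepsilon)$ and Hessian $O(\varepsilon/r)$. Its gradient thus has $\nu$-Hölder constant $O(\varepsilon/r^\nu)=O(1)$. The bump at $y_J$ has radius and height of order one. Since the supports are disjoint, the gradient of the sum also has a bounded Hölder constant.

All the points used lie in a ball of radius $A/2$ around the origin, with $A$ independent of $\varepsilon$. Replacing $f$ by $\chi(w/A)f(w)+(\|w\|-A)_+^2$ leaves this part of the run unchanged, makes the function coercive, and keeps $L$, $G$ and $\Delta$ bounded. ∎

## References

[1] R. Seccia, C. Coppola, G. Liuzzi, L. Palagi. Convergence of ease-controlled Random Reshuffling gradient algorithms under Lipschitz smoothness. arXiv:2212.01848.

[2] C. Coppola, G. Liuzzi, L. Palagi. CMA Light: a novel minibatch algorithm for large-scale non convex finite sum optimization. arXiv:2307.15775.

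[3] C. Coppola, L. Papa, I. Amerini, L. Palagi. Beyond adaptive gradient: Fast-Controlled Minibatch Algorithm for large-scale optimization. arXiv:2411.15795.

[4] D. P. Bertsekas, J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10 (2000).

[5] E. Pauwels. Incremental without replacement sampling in nonconvex optimization. *J. Optim. Theory Appl.* 190 (2021).

[6] C. Josz, L. Lai, X. Li. Proximal random reshuffling under local Lipschitz continuity. arXiv:2408.07182.

[7] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS (2020).

[8] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. *J. Mach. Learn. Res.* 22 (2021).

[9] H. Yu, X. Li. High probability guarantees for random reshuffling. arXiv:2311.11841.

[10] Random Reshuffling: general analysis and improved rates. arXiv:2612.42798.

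[11] X. Li, A. Milzarek, J. Qiu. Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. *SIAM J. Optim.* 33 (2023).

[12] I. Safran, O. Shamir. How good is SGD with random shuffling? COLT (2020).

[13] G. Malinovsky, K. Mishchenko, P. Richtárik. Server-side stepsizes and sampling without replacement provably help in federated optimization. arXiv:2201.11066.

[14] G. Malinovsky, A. Sailanbayev, P. Richtárik. Random reshuffling with variance reduction: new analysis and better rates. UAI (2023).

[15] L. Grippo. A class of unconstrained minimization methods for neural network training. *Optim. Methods Softw.* 4 (1994).

[16] P. Tseng. An incremental gradient(-projection) method with momentum term and adaptive stepsize rule. *SIAM J. Optim.* 8 (1998).

[17] M. Yashtini. On the global convergence rate of the gradient descent method for functions with Hölder continuous gradients. *Optim. Lett.* 10 (2016).

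[18] H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116 (2009).

[19] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184 (2020).

[20] T. G. Kolda, R. M. Lewis, V. Torczon. Optimization by direct search: new perspectives on some classical and modern methods. *SIAM Rev.* 45 (2003).

[21] L. N. Vicente. Worst case complexity of direct search. *EURO J. Comput. Optim.* 1 (2013).

[22] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005).

[23] C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20 (2010).

[24] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1 (1935).
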